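# Hyperedge Checking: A Short Proof of Single-Layer Irreducibility for Hypergraph Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei et al. recently proved that, unless a finite hypergraph satisfies a strong local symmetry condition, it carries a nonlinear message passing layer that equals no single graph message passing layer on the same vertices. Here the graph layer uses neither auxiliary vertices nor edge attributes. Their proof encodes a family of hyperedges in one integer, using products of doubly exponential features. We give a short proof of the same theorem with no encoding and no calculation. Each vertex receives its own name as its feature, and a hypergraph layer checks that the hyperedges at one vertex carry valid sets of names. Erasing one name or exchanging some names makes the check fail, and any graph layer overlooks one of these two changes. The proof uses only the definitions and holds for all input and output dimensions.

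## 1 Introduction

A graph layer updates a vertex from its neighbors, while a hypergraph layer also sees how the neighbors are grouped. To motivate their Vision Correlator backbone, Lei et al. [1] showed that this grouping can give expressive power that no choice of graph reproduces. In words, their main result is the following.

**Theorem 1.1** (Irreducibility; [1, Theorem 3.1]). *Let $\mathcal K$ be a finite simple hypergraph without local complete symmetry (Definition 3.6). Then some nonlinear single-layer hypergraph message passing operator on $\mathcal K$ differs from every single-layer pairwise graph operator that has the same vertex set and no edge attributes.*

However, the proof in [1, Appendix A] is longer than the statement requires. It builds an operator with a sum coordinate and a product coordinate, and verifies nonlinearity by a separate combinatorial argument. One pair of inputs and a degree count force certain edges into the graph. A second pair, with features of the form $2^{2^j}$, gives a contradiction through two applications of the uniqueness of binary expansions.

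The purpose of that arithmetic is to recover a set family from the output of the layer. We observe that recovery is unnecessary. The theorem lets us choose the layer after the hypergraph, so the message function can test membership in the family directly.

This paper makes the following contributions:

- We prove the formal separation theorem [1, Theorem A.6] by hyperedge checking. The proof uses one pair of inputs for each graph layer and needs no lemma.
- We deduce the remaining parts of Theorem 1.1: an explicit example, the necessary symmetry condition, and the count showing how restrictive it is.

## 2 Related Work

### 2.1 Expressiveness of Graph and Hypergraph Layers

Graph message passing [2] sees a neighborhood only as a multiset, a fact widely used to bound its power [3]. Chien et al. [4] extended the multiset view to hypergraphs, and showed that several earlier hypergraph layers cannot express product propagation. Jiang et al. [5] classify architectures by the hypergraph invariants they can compute. In the opposite direction, a graph can emulate hypergraph dynamics if each vertex may apply an arbitrary function to its *labeled* neighbors; see [6, Proposition 1] and [7, Proposition 7.1]. Such functions lie outside the class considered here.

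The closest work is [1], which contains the only earlier proof of Theorem 1.1 known to us. The definitions, statements, example and count below are due to its authors. Our two cases also correspond to the two steps of their proof, which exploit locality and permutation invariance. What we contribute is the separating layer, which makes both cases immediate and gives nonlinearity at no extra cost.

### 2.2 Identifiers and Local Checking

Using vertex identifiers as features is a familiar technique in the analysis of graph networks [8]. Testing a labeling against a list of allowed local patterns is the idea behind the locally checkable labelings of Naor and Stockmeyer [9]. We borrow both ideas, but use no theorem from these works.

## 3 Proof of the Irreducibility Result

### 3.1 Formal setup

We work with the definitions of [1, Appendix A.1]. Fix a finite set $V$ and dimensions $C,D\ge1$. An input is a tuple $X=(x_u)_{u\in V}\in(\mathbb R^C)^V$. For $A\subseteq V$, let $X[A]$ be the multiset of features $x_u$ with $u\in A$. A set is regarded as a multiset without repetitions.

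**Definition 3.1** (Residual family and support). Let $\mathcal K=(V,\mathcal E)$ be a simple hypergraph, meaning that no hyperedge is repeated. For $v\in V$, put
$$\mathcal F_v=\{e\setminus\{v\}: v\in e\in\mathcal E\},\qquad U_v=\bigcup_{A\in\mathcal F_v}A .$$
In particular, $v\notin U_v$.

**Definition 3.2** (Graph layer). A *graph layer on $V$* is a map $\mathcal G:(\mathbb R^C)^V\to(\mathbb R^D)^V$ of the form
$$\mathcal G(X)_v=\eta_G\Big(x_v,\sum_{u\in N(v)}\mu_G(x_v,x_u)\Big).\tag{1}$$
Here $N(v)$ is the neighborhood of $v$ in some simple undirected graph $G$ on $V$. The functions $\mu_G:\mathbb R^C\times\mathbb R^C\to\mathbb R^r$ and $\eta_G:\mathbb R^C\times\mathbb R^r\to\mathbb R^D$, and the width $r\ge1$, are arbitrary.

**Definition 3.3** (Hypergraph layer). A *hypergraph layer on $\mathcal K$* is a map $\mathcal T:(\mathbb R^C)^V\to(\mathbb R^D)^V$ of the form
$$\mathcal T(X)_v=\eta\Big(x_v,\sum_{A\in\mathcal F_v}\mu\big(x_v,X[A]\big)\Big).\tag{2}$$
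Here $\mu$ sends a feature and a finite multiset of features to $\mathbb R^D$, and $\eta:\mathbb R^C\times\mathbb R^D\to\mathbb R^D$. Both functions are arbitrary.

A graph layer $\mathcal G$ *exactly represents* $\mathcal T$ if the two agree on every input.

### 3.2 Strict separation by hyperedge checking

The case $D=2$ of the next statement is [1, Theorem A.6].

**Theorem 3.4** (Strict separation). *Let $\mathcal K=(V,\mathcal E)$ be a finite simple hypergraph and let $C,D\ge1$. Assume that, for some vertex $v$, two sets $P,Q\subseteq U_v$ satisfy*
$$|P|=|Q|,\qquad P\in\mathcal F_v,\qquad Q\notin\mathcal F_v.$$
*Then some hypergraph layer on $\mathcal K$ is nonlinear (indeed, not affine) and is exactly represented by no graph layer on $V$.*

*Proof.* Name the vertices by distinct nonzero vectors, so that $V\subset\mathbb R^C\setminus\{0\}$. Define $\mathcal T$ by $\eta(x,s)=s$ and
$$\mu(x,B)=\begin{cases}0,&B\in\mathcal F_v,\\ \mathbf 1=(1,\dots,1),&\text{otherwise.}\end{cases}$$
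Thus the output at $v$ is zero exactly when the features on every member of $\mathcal F_v$ again form a member of $\mathcal F_v$. In particular, $\mathcal T(X)_v=0$ for the input $X$ given by $x_u=u$.

Let $\mathcal G$ be any graph layer. We modify $X$ to obtain an input $Y$.

- **Erase.** If some $w\in U_v$ is not a neighbor of $v$, replace its feature by $0$. Some $A\in\mathcal F_v$ contains $w$. Then $Y[A]$ contains $0$, so $Y[A]\notin\mathcal F_v$.
- **Exchange.** Otherwise $P,Q\subseteq N(v)$. Exchange the features on $P\setminus Q$ with those on the equally large set $Q\setminus P$. Then $Y[P]=Q\notin\mathcal F_v$.

In both cases $\mathcal T(Y)_v\ne\mathcal T(X)_v$. But $v$ keeps its feature, and its neighbors keep theirs up to order, so $\mathcal G(Y)_v=\mathcal G(X)_v$ by (1). Hence $\mathcal G\ne\mathcal T$.

Finally, $\mathcal T$ is bounded and, as just seen, not constant. It is therefore not affine. □

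**Corollary 3.5** (Existence; [1, Corollary A.7]). *On the hypergraph with four vertices $v,a,b,c$ and hyperedges $\{v,a,b\}$ and $\{v,a,c\}$, some nonlinear hypergraph layer is exactly represented by no graph layer on these vertices.*

*Proof.* Apply Theorem 3.4 with $P=\{a,b\}$ and $Q=\{b,c\}$. □

### 3.3 The structural condition and its restrictiveness

**Definition 3.6** (Local complete symmetry). A family of subsets of a finite set $U$ is *completely symmetric* if, for each $k$, it contains either all $k$-subsets of $U$ or none of them. A hypergraph has *local complete symmetry* if $\mathcal F_v$ is a completely symmetric family of subsets of $U_v$ for every vertex $v$.

**Theorem 3.7** (Necessary condition; [1, Theorem A.10]). *Let $\mathcal K$ be a finite simple hypergraph and fix $C,D\ge1$. If each hypergraph layer on $\mathcal K$ is exactly represented by a graph layer on the same vertices, then $\mathcal K$ has local complete symmetry. The conclusion holds even if this is assumed only for nonlinear hypergraph layers.*

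*Proof.* Otherwise some $\mathcal F_v$ contains one $k$-subset $P$ of $U_v$ and omits another $k$-subset $Q$. Theorem 3.4 then gives a nonlinear layer with no exact representation. □

This proves Theorem 1.1. The following count explains why the condition is called highly restrictive.

**Proposition 3.8** (Rarity; [1, Proposition A.11]). *Among all families of subsets of an $m$-element set, the fraction that are completely symmetric is $2^{m+1-2^m}$.*

*Proof.* A general family makes one binary choice for each of the $2^m$ subsets. A completely symmetric family makes one for each of the $m+1$ sizes. □

## 4 Discussion

**Advantages.** The proof of Theorem 3.4 uses no property of the features except that they are distinct and nonzero. The separating layer is discontinuous and depends on $\mathcal K$, as the theorem permits. The next two remarks, which are not needed above, show that either property can be avoided.

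**Remark 4.1** (A continuous layer). The proof only needs $\mu$ to be a bounded, nonnegative multiple of $\mathbf 1$ that vanishes exactly on $\mathcal F_v$. Let $\delta(B)$ be the least total distance in a one-to-one matching of $B$ with a member of $\mathcal F_v$ of the same size, with $\delta(B)=\infty$ if there is no such member. Then $\mu(x,B)=\min\{1,\delta(B)\}\mathbf 1$ has these properties and gives a continuous layer.

**Remark 4.2** (A fixed polynomial layer). The same two modifications handle the product rule $\mu(x,B)=\big(\prod_{z\in B}z_1\big)\mathbf 1$ with $\eta(x,s)=s$. This rule does not depend on $\mathcal K$. It is the product coordinate of the layer in [1]; see also [4].

Write $t_u$ for the first coordinate of $x_u$. Each output coordinate at $v$ is then
$$p=\sum_{A\in\mathcal F_v}\ \prod_{u\in A}t_u.$$
Erasing deletes a monomial of $p$, and exchanging creates the absent monomial $\prod_{u\in Q}t_u$. The modification chosen for $\mathcal G$ therefore changes the polynomial, and hence its value on some input. It never changes the output of $\mathcal G$ at $v$, so $\mathcal G$ does not represent this layer.

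Moreover, $\deg p\ge2$, so the layer is not affine. Otherwise $\mathcal F_v$ would consist of all singletons of $U_v$ and possibly $\emptyset$, and the sets $P,Q$ could not exist.

**Scope and limitations.** As in [1], the comparison is with a single layer on a fixed graph, without auxiliary vertices or edge attributes. We make no claim about deeper networks or about the complete Vision Correlator architecture. Local complete symmetry is proved to be necessary, and we do not claim that it is sufficient.

## 5 Conclusion

We have reproved the single-layer irreducibility theorem of Lei et al. with a layer that checks hyperedge membership. A graph that omits a relevant neighbor cannot notice that its name has been erased. A graph that includes all relevant neighbors cannot notice that their names have been exchanged. The checking layer notices both.

## References

[1] Mengqi Lei, Guohuan Xie, Siqi Li, Shihui Ying, Shaoyi Du, Jun-Hai Yong, Nanning Zheng, and Yue Gao. Vision Correlators: Correlation-driven visual understanding with hypergraphs. In *Adv. Neural Inform. Process. Syst.*, 2026.

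[2] Justin Gilmer, Samuel S. Schoenholz, Patrick F. Riley, Oriol Vinyals, and George E. Dahl. Neural message passing for quantum chemistry. In *Int. Conf. Mach. Learn.*, 2017.

[3] Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *Int. Conf. Learn. Represent.*, 2019.

[4] Eli Chien, Chao Pan, Jianhao Peng, and Olgica Milenkovic. You are AllSet: A multiset function framework for hypergraph neural networks. In *Int. Conf. Learn. Represent.*, 2022.

[5] Fengqing Jiang, Yuetai Li, Yichen Feng, Kaiyuan Zheng, Luyao Niu, Bhaskar Ramasubramanian, Basel Alomair, Linda Bushnell, and Radha Poovendran. The Width Wall: A strict expressivity hierarchy for hypergraph neural networks. *arXiv preprint arXiv:2605.13690*, 2026.

[6] Cyril Rommens, Pietro Traversa, Guilherme Ferraz de Arruda, and Yamir Moreno. Beyond expressiveness in pairwise and higher-order models. *arXiv preprint arXiv:2609.26031*, 2026.

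[7] Elkaïoum M. Moutuou. Graphs as focal interaction systems in higher-order dynamics. *arXiv preprint arXiv:2603.04215*, 2026.

[8] Andreas Loukas. What graph neural networks cannot learn: Depth vs width. In *Int. Conf. Learn. Represent.*, 2020.

[9] Moni Naor and Larry Stockmeyer. What can be computed locally? *SIAM J. Comput.*, 24(6):1259–1277, 1995.
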